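# A Square-Root Degree Threshold for Event-Triggered Neighborhood Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed estimator of Perez-Salesa, Aldana-Lopez and Sagues, a node that triggers an event replaces its information matrix, and those of its neighbors, by their mean. The measurements decide the order of the events, so a guarantee that is uniform in the measurements must cover every order. We count time in rounds, in which each node triggers at least once and may repeat arbitrarily often. On every connected network with $N$ nodes and maximum degree $\Delta$, halving the disagreement takes at least $(N/\Delta^2)^{1/3}$ rounds in the worst case, up to logarithmic factors. Conversely, for all large $N$, some network of degree at most $\sqrt N$ halves it in a constant number of rounds under every order. The degree needed for a size-independent guarantee is therefore $\sqrt N$, up to logarithmic factors. On every non-bipartite Ramanujan graph of degree $\Delta\ge3$, the worst case is $1+N/\Delta^2$ rounds, again up to logarithmic factors.

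## 1. Introduction

A distributed Kalman–Bucy filter needs the network average of the sensors' information matrices in order to compute its gain. When transmissions are costly, it is natural to obtain this average through exchanges that already take place for other reasons.

Perez-Salesa et al. (2023) follow this approach. A node triggers when its estimate of the average measurement has changed enough. At that instant, it also averages the information matrices over its closed neighborhood. Their Proposition 2 asserts asymptotic convergence of these matrices, without a rate. Their bound for the measurement estimates improves with the algebraic connectivity of the network, and one may hope for a similar rate for the matrices.

Rates for related protocols are known under several models. Random activation is governed by a spectral gap (Boyd et al., 2006), and neighborhood averaging with random activation was studied by Nazer et al. (2011). Spectral arguments also make Ramanujan graphs a recommended topology (Kar et al., 2008). Periodic orders were analyzed for pairs by Liu et al. (2011) and for cliques by Liu et al. (2019). For arbitrary orders, the analysis of Nedić et al. (2009) gives $O(\Delta N^2)$ rounds for the present rule. Olshevsky and Tsitsiklis (2011) prove a quadratic lower bound for a class of averaging algorithms on a path. These works do not say how large the neighborhoods must be before the order of events stops mattering. Size $N$ suffices, since a complete graph reaches consensus in one event.

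We show that the answer is $\sqrt N$, up to logarithmic factors. For fixed $\varepsilon>0$, every topology of degree at most $N^{1/2-\varepsilon}$ needs polynomially many rounds in the worst case, whatever its algebraic connectivity. Suitable networks of degree $\sqrt N$ need $O(1)$ rounds, whereas the general bound above gives $O(N^{5/2})$. Our upper and lower bounds match, up to logarithmic factors, on all non-bipartite Ramanujan graphs of degree at least three. The slow orders contain many repeated events per round, and the original trigger produces them from bounded, deliberately chosen measurements.

Several ingredients come from earlier work. The lower bound uses countercurrent exchange, in which many small averaging steps move a profile almost without loss. Czartowski et al. (2023) and Fritz and Rivera (2025) analyze this effect when any pair may be averaged. Here it must be built from overlapping neighborhoods of an arbitrary graph, and it must survive the events of all other nodes. We embed it by sampling paths from a concurrent flow, as in Grohe and Marx (2009), and we add up projection errors as in quantum union bounds (Gao, 2015). The upper bound uses a weighted form of the pairwise-difference potential from load balancing (Dinitz et al., 2017; Gilbert et al., 2021).

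### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_A$ is the indicator vector of $A$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\Lambda=\log_2N$.

## 2. Problem Statement

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $N\ge2$ nodes, with maximum degree $\Delta$. Node $i$ has neighbor set $\mathcal N_i$, and its *block* is $B_i=\mathcal N_i\cup\{i\}$. It has a measurement $z_i(t)$ in information form and a constant information matrix $\mathcal Z_i$. In the scheme of Perez-Salesa et al. (2023), it runs

$$
\dot p_i=-\kappa_1p_i+\kappa_2\sum_{j\in\mathcal N_i}\big(\hat z_i(t)-\hat z_j(\tau^j_t)\big),\qquad \hat z_i=z_i-p_i, \tag{1}
$$

where $\tau_t^j$ is the latest event time of node $j$. Events occur at

$$
\tau^i_{k+1}=\inf\{t>\tau^i_k+\underline\tau:\ \|\hat z_i(t)-\hat z_i(\tau^i_k)\|\ge\delta_i\}, \tag{2}
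$$

with $\tau^i_0=0$ and all parameters positive. The matrix estimates start at $\hat Z_i=\mathcal Z_i$. An event at $i$ performs

$$
\hat Z_j\leftarrow\frac1{|B_i|}\sum_{v\in B_i}\hat Z_v\qquad\text{for all }j\in B_i. \tag{3}
$$

Simultaneous events are processed in some order.

Since (3) acts entrywise, we study the vector $x\in\mathbb R^{\mathcal V}$ formed by one entry at all nodes. Let $\Pi_A$ be the orthogonal projection that replaces the coordinates in $A$ by their mean. An event at $i$ applies $\Pi_{B_i}$. It cannot increase the *disagreement* $D(x)=\|x-\Pi_{\mathcal V}x\|$.

A *round* is a finite sequence of events in which every node appears at least once. Let $T(\mathcal G)$ be the least $r\ge1$ such that every sequence of $r$ rounds, from every initial vector, reduces $D$ to at most half its initial value. If every node triggers in every time window of length $h$, the matrix error is then halved in every period of length $hT(\mathcal G)$. Our goal is to find how small $T(\mathcal G)$ can be for a given degree.

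We use one expansion parameter. Consider partitions $(A,S,A')$ of $\mathcal V$ in which $A,A'$ are nonempty and no block meets both. Let $\eta\in(0,1]$ be the largest number in this range such that

$$
|S|\ge\eta\min\{|A|,|A'|\} \tag{4}
$$

for all such partitions.

Let $\mathcal H$ be the graph joining distinct nodes at distance at most two in $\mathcal G$. Two distinct nodes are adjacent in $\mathcal H$ exactly when some block contains both. Equivalently, their own blocks intersect.

## 3. Slow Averaging under Event-Triggered Communication

This section shows that the trigger can produce any order of events. It then gives a sufficient condition for the existence of a slow order.

### 3.1 Orders Produced by the Trigger

**Lemma 1.** For every finite sequence of nodes, there are continuous scalar signals $z_i$ for which (1)–(2), with $p_i(0)=0$, produce exactly that sequence of events. The signals and their piecewise continuous derivatives are bounded in terms of $\Delta$, $\kappa_1$, $\kappa_2$, $\underline\tau$ and $\delta=\max_i\delta_i$ only.

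**Proof.** We first prescribe $\hat z_i$, starting from zero. Divide time into slots of length $2\underline\tau$. If the $j$th node of the sequence is $i$, move $\hat z_i$ linearly during slot $j$ from its current value in $\{0,\delta_i\}$ to the other value. Keep all other estimates constant. By (2), node $i$ alone triggers, at the end of the slot.

Now define $p_i$ by the differential equation in (1), and set $z_i=\hat z_i+p_i$. Then $|p_i|\le\kappa_2\Delta\delta/\kappa_1$ and $|\dot p_i|\le2\kappa_2\Delta\delta$, which gives the bounds. ∎

These signals satisfy the boundedness hypothesis of Perez-Salesa et al. (2023, Assumption 1) wherever they are differentiable. Moreover, adding a constant makes any initial vector $x$ positive without changing $D$. Its entries are then valid scalar information matrices.

### 3.2 Transport with Small Loss

For $U\subseteq\mathcal V$, write $B(U)=\bigcup_{u\in U}B_u$. If $U$ is nonempty and connected in $\mathcal H$, we call $B(U)$ a *cluster*. The vectors fixed by all $\Pi_{B_u}$, $u\in U$, are then those constant on $B(U)$. Repeated cycles of events through $U$ therefore converge to $\Pi_{B(U)}$, because cyclic products of orthogonal projections converge to the projection onto the intersection of their ranges (Halperin, 1962).

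The next lemma moves a profile along a chain of clusters. Each node is given its compulsory event while the profile is away from its block.

**Lemma 2.** Let $U_1,\dots,U_n$ be connected in $\mathcal H$ and have a common node. Put $K_i=B(U_i)$ and $X=\bigcup_iK_i$. For $v\in X$ and $z\in\{1,\dots,n\}$, define

$$
I_v=\{i:v\in K_i\},\qquad \rho_z(v)=\max_{i\in I_v}|i-z|.
$$

Let $1\le a\le N/2$ be an integer, and suppose that:

1. $|K_i|\le w$ for every $i$;
2. every $I_v$ is an interval of integers;
3. for each $u\in\mathcal V$, some set of the form $\{v\in X:\rho_z(v)\le r\}$ has at least $a$ nodes and is disjoint from $B_u$.

Then $T(\mathcal G)\ge c\,a^3/(n^2w^3)$.

**Proof.** We first allow exact cluster averages, and compare the state $x$ with a reference vector $y$. When a cluster $A$ is averaged, we may permute the entries of $y$ inside $A$, obtaining $y'$. Since $\Pi_Ay'=\Pi_Ay$,

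$$
\Pi_Ax-y'=\Pi_A(x-y)-(y'-\Pi_Ay').
$$

The two terms on the right are orthogonal, and the second has norm $\|y-\Pi_Ay\|$. Hence

$$
\|\Pi_Ax-y'\|^2\le\|x-y\|^2+\|y-\Pi_Ay\|^2. \tag{5}
$$

We call the last term the *cost* of the operation.

An ordering of $X$ defines $y$ by giving its first $a$ nodes the values $a,a-1,\dots,1$, and all other nodes of $\mathcal V$ the value zero. Since the support has at most $N/2$ nodes,

$$
D(y)^2\ge\|y\|^2/2\ge a^3/6,
$$

and $D(y)$ does not depend on the ordering. A *move* averages and reorders a cluster of at most $8w$ nodes that are consecutive in the ordering. Its cost is at most $(8w)^3$.

We claim that, if $|z-z'|\le1$, at most $2n$ moves turn any ordering sorted by increasing $\rho_z$ into one sorted by increasing $\rho_{z'}$. Put

$$
f^-(i)=|i-z'|,\qquad f^+(i)=|i-z|+1,
$$

so that $0\le f^-\le f^+\le\min\{n,f^-+2\}$. For $j=0,\dots,n$, define

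$$
\lambda^-_v=\min_{I_v}f^-,\qquad\lambda^+_v=\max_{I_v}f^+,\qquad
\lambda_j(v)=\min\{\max\{j,\lambda_v^-\},\lambda_v^+\}.
$$

Then $\lambda_0=\lambda^-$ and $\lambda_n=\rho_z+1$. For $j<n$, let

$$
A_j=\{v\in X:\lambda_v^-\le j+1,\ \lambda_v^+\ge j\}.
$$

On $A_j$, both $\lambda_j$ and $\lambda_{j+1}$ take values in $\{j,j+1\}$. Outside $A_j$, they agree and avoid these two values. Thus $A_j$ is consecutive in any ordering sorted by one of these two labels, and reordering $A_j$ suffices to sort by the other.

Furthermore,

$$
A_j=\bigcup\{K_i:\ f^-(i)\le j+1,\ f^+(i)\ge j\}. \tag{6}
$$

The right side is clearly contained in $A_j$. Conversely, let $v\in A_j$ and choose $i\in I_v$ with $f^-(i)\le j+1$. If $f^+(i)\ge j$, we are done. Otherwise $f^+$ takes the value $j$ somewhere on $I_v$, because it changes in unit steps and $I_v$ is an interval. That index qualifies in (6).

Every index in (6) has $j\le f^+(i)\le j+3$, so there are at most eight of them. Since the sets $U_i$ share a node, $A_j$ is empty or is a cluster of size at most $8w$. At most $n$ moves therefore pass from an ordering sorted by $\rho_z$ to one sorted by $\lambda^-$, and the same holds in the other direction. As $\lambda^-$ depends only on $z'$, a second application with the pair $(z',z')$ proves the claim.

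Start with $x=y$ and an ordering sorted by $\rho_1$. Let $z$ run from $1$ to $n$, then back, and so on. By condition 3, each pass has, for each node $u$, a stage at which $y$ vanishes on $B_u$. Trigger $u$ at that stage, at zero cost. Each pass now contains every node and costs at most $2n^2(8w)^3$.

After $t$ passes, (5) gives $\|x-y\|^2\le1024\,tn^2w^3$. If this is less than $a^3/24$, then

$$
D(x)\ge D(y)-\|x-y\|>D(y)/2.
$$

This strict inequality persists when each cluster average is replaced by a sufficiently long finite sequence of events. Hence $T(\mathcal G)>t$ for every such $t$. ∎

## 4. Main Results

The upper bound uses the following covering property.

**Assumption 1.** Every block has at least $b$ nodes. For some $0<\beta\le N$, every nonempty $A\subseteq\mathcal V$ is disjoint from $B_u$ for at most $N^2/(\beta|A|)$ nodes $u$.

The second condition always holds with $\beta=1$. We will see that non-bipartite Ramanujan graphs allow $\beta$ of order $\Delta$.

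**Proposition 1.** Under Assumption 1,

$$
T(\mathcal G)\le C\left(\frac1{\eta^2}+\frac{N}{\eta\beta b}\right).
$$

**Proof.** Fix a round and let $W$ be its doubly stochastic matrix. Run the round from $x=\mathbf 1_S$, where $1\le s=|S|\le N/2$. All values remain in $[0,1]$.

Let $\varphi(t)=t(1-t)$. An event with block $B$ and mean $m$ increases $\sum_v\varphi(x_v)$ by $e=\sum_{v\in B}(x_v-m)^2$. This sum starts at zero and ends at

$$
E=\sum_{\text{events}}e=\mathbf 1_{\mathcal V\setminus S}^\top W^\top W\mathbf 1_S.
$$

Each jump of a coordinate spans an interval. Let $\Theta$ be the total length of the intersections of these intervals with $[1/4,3/4]$, over all nodes and events. We bound $\Theta$ from both sides to obtain a lower bound on $E$.

*Upper bound on the motion.* Consider

$$
P(x)=\sum_{u,v}\varphi(x_u)\varphi(x_v)|x_u-x_v|\ \ge0,
$$

which is initially zero. For $t,y\in[0,1]$, write

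$$
\varphi(t)|t-y|=\varphi(y)|t-y|+r_y(t),\qquad r_y(t)=(\varphi(t)-\varphi(y))|t-y|.
$$

The function $r_y$ is continuously differentiable, and $|r_y''|\le4$ away from $y$. Taylor expansion about the mean $m$ gives

$$
\sum_{v\in B}\big(\varphi(m)|m-y|-\varphi(x_v)|x_v-y|\big)\le-\varphi(y)J(y)+2e, \tag{7}
$$

where $J(y)=\sum_{v\in B}|x_v-y|-|B||m-y|\ge0$.

The potential $P$ is a symmetric quadratic form in the counting measure of the values. Its change is therefore the left side of (7), multiplied by $\varphi(y)$ and summed over the $2N$ values $y$ present before and after the event. These weights $\varphi(y)$ total at most $2E$, and $y=m$ occurs at least $b$ times. Thus the change in $P$ is at most

$$
-b\,\varphi(m)^2\sum_{v\in B}|x_v-m|+4Ee.
$$

Summing over the round yields

$$
\sum_{\text{events}}\varphi(m)^2\sum_{v\in B}|x_v-m|\le4E^2/b.
$$

If $m\in[1/8,7/8]$, then $\varphi(m)\ge1/10$. Otherwise, any jump meeting $[1/4,3/4]$ has length at least $1/8$, so its length is at most eight times its square. Consequently,

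$$
\Theta\le400E^2/b+8E. \tag{8}
$$

*Lower bound on the motion.* Suppose that $E\le s/16$. Call a node *high* if its value is at least $3/4$, and *low* if it is at most $1/4$. A node that is not high satisfies $x_v\le4\varphi(x_v)$. Since $\sum_vx_v=s$, there are always at least $s-4E\ge3s/4$ high nodes. Applying this argument to $1-x_v$ gives at least $3s/4$ low nodes.

Divide the round into epochs as follows. A node that is high at the start of an epoch *crosses* when its value first becomes at most $1/2$. A node that is low at the start crosses when its value first becomes at least $1/2$. The epoch is completed by the first event after which at least $\eta s/4$ nodes have crossed. The last epoch may be incomplete.

Fix an epoch and set aside its completing event, if it has one. Let $A$ and $A'$ be its initially high and initially low nodes that do not cross during the other events. Both sets have at least $s/2$ nodes. None of those events has a block meeting both sets, since it would give a node of each the same value. By Assumption 1, the number of distinct nodes triggering in the epoch is at most

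$$
1+\frac{4N^2}{\beta s}\le\frac{5N^2}{\beta s}.
$$

There are therefore at least $\beta s/(5N)$ epochs.

The first epoch is complete. Otherwise it would be the whole round, and no block would meet both $A$ and $A'$. Every node is initially high or low, so fewer than $\eta s/4$ nodes would lie outside $A\cup A'$, contradicting (4).

It follows that at least $\max\{1,\beta s/(10N)\}$ epochs are complete. Each crossing contributes at least $1/4$ to $\Theta$, so

$$
\Theta\ge\frac{\eta s}{16}\max\left\{1,\frac{\beta s}{10N}\right\}. \tag{9}
$$

*Contraction.* Combining (8) and (9) gives

$$
(E/s)^2\ge\Phi^2:=c\min\{\eta^2,\eta\beta b/N\}.
$$

For small enough $c$, this also holds when $E>s/16$.

We now use Cheeger's inequality (Sinclair and Jerrum, 1989). If a symmetric stochastic matrix has weight at least $\Phi|S|$ across every cut with $|S|\le N/2$, its second eigenvalue is at most $1-\Phi^2/2$. Applied to $W^\top W$, this gives $D(Wx)^2\le(1-\Phi^2/2)D(x)^2$ for every $x$. The round was arbitrary, so the result follows. ∎

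The lower bound needs neither Assumption 1 nor regularity.

**Proposition 2.** Every connected graph with $N\ge2$ nodes satisfies

$$
T(\mathcal G)\ge\frac1{16\eta}\qquad\text{and}\qquad T(\mathcal G)\ge c\,\frac{\eta^2N}{\Delta^2\Lambda^{11}}.
$$

**Proof.** For the first bound, take a partition as in (4) with $|A|\le|A'|$, and start from $\mathbf 1_A$. In each round, first trigger all nodes whose blocks lie in $A\cup S$. This lowers $\sum_{v\in A}x_v$ by at most $|S|$. Then trigger the other nodes, whose blocks avoid $A$.

After $t$ rounds, conservation of the sum gives $\|x-\mathbf 1_A\|^2\le2t|S|$. Since $D(\mathbf 1_A)^2\ge|A|/2$, halving the disagreement requires $t\ge|A|/(16|S|)$. This proves the first bound if $\eta<1$. It is trivial if $\eta=1$.

For the second bound, we construct the clusters of Lemma 2 from a random binary tree of paths.

*Step 1: paths with low congestion.* We use the node-capacitated flow–cut theorem (Leighton and Rao, 1999; see also Feige et al., 2008). Suppose that $\alpha>0$ and that a connected $N$-node graph satisfies

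$$
|S|\ge\alpha|A\cup S|\,|A'\cup S|
$$

for every partition $(A,S,A')$ with no edge between $A$ and $A'$, empty parts allowed. The theorem gives a random path between each unordered pair of distinct nodes, such that each node lies on at most $C\Lambda/\alpha$ paths in expectation.

By (4), the hypothesis holds for $\mathcal H$ with $\alpha=\eta/(2N)$. We obtain random paths $P(u,u')$ in $\mathcal H$ with

$$
\sum_{\{u,u'\}}\Pr[v\in P(u,u')]\le NL\quad\text{for all }v,\qquad L=C\Lambda/\eta\ge1. \tag{10}
$$

Summing over $v$ shows that the path of a uniformly random pair has at most $4L$ nodes in expectation. With probability at least $1/2$, it has at most $8L$ nodes.

*Step 2: comparable cluster sizes.* Call a path $P$ *admissible* if $|P|\le8L$ and $M/2<|B(P)|\le M$. There are at most $2\Lambda$ relevant dyadic values of $M$. Choose one for which the probabilities $q(u,u')$ of admissibility satisfy

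$$
\sum_{\{u,u'\}}q(u,u')\ge N^2/(16\Lambda).
$$

Repeatedly delete any node whose total $q$-weight to the remaining nodes is less than $N/(16\Lambda)$. This cannot remove all the weight, so a nonempty set $\mathcal V_0$ remains.

A *step* from $u\in\mathcal V_0$ selects an endpoint $u'\in\mathcal V_0$ and an admissible path $P$, with probability proportional to $\Pr[P(u,u')=P]$. The normalizing factor is at most $16\Lambda/N$.

Take two successive steps from any node of $\mathcal V_0$, and let $P$ be the second path. By (10),

$$
\Pr[v\in P]\le(16\Lambda/N)^2\cdot2NL\qquad\text{for every }v.
$$

At most $2\Delta^2$ nodes lie within distance two of a given node in $\mathcal G$. Therefore, for every $u\in\mathcal V$,

$$
\Pr[B(P)\cap B_u\ne\emptyset]\le p:=1024\,\Lambda^2L\Delta^2/N. \tag{11}
$$

*Step 3: a random tree.* Let $g$ be the power of two in $[\Lambda,2\Lambda)$. Let $k\ge64$ be the largest power of two satisfying

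$$
gk\le1/(256\Lambda Lp).
$$

If there is no such $k$, then $\eta^2N/(\Delta^2\Lambda^6)\le C$, and the desired bound follows from $T\ge1$. Otherwise $N\ge4$, $gk\le N$, and

$$
k\ge c\,\eta^2N/(\Delta^2\Lambda^6). \tag{12}
$$

Take a complete binary tree with $gk$ leaves. Its depth is at most $\Lambda$. Place its root at the endpoint of one step from a fixed node of $\mathcal V_0$. Place every other tree vertex $\sigma$ by a fresh step from the location of its parent. Write $P_\sigma$ for the path of that step, and $Q_\sigma=B(P_\sigma)$.

Condition on the steps of all tree vertices outside the subtree rooted at the parent of $\sigma$. The steps of that parent and of $\sigma$ are still to be made, so (11) applies conditionally to $Q_\sigma$.

Two distinct nonroot vertices *clash* if their sets $Q$ intersect and they are neither siblings nor parent and child. Consider a pair that is not related in either way, with $\sigma$ at least as deep as $\sigma'$. Then $\sigma'$ is outside the subtree of the parent of $\sigma$. Applying (11) to each node of $P_{\sigma'}$ bounds the probability of a clash by $8Lp$.

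Discard each leaf that takes part in a clash or has an ancestor that does. A given leaf is discarded with probability at most

$$
\Lambda\cdot2gk\cdot8Lp\le1/16.
$$

By Markov's inequality, with probability at least $3/4$, at most a quarter of the leaves are discarded.

Next consider the $g$ tree vertices $\gamma$ at depth $\log_2g$. Let $X_\gamma$ be the union of $Q_\sigma$ over the strict descendants of $\gamma$. Given the steps at smaller depths, these $g$ sets are independent. By (11), each meets a fixed block with conditional probability at most $2kp\le1/64$. The probability that the block meets at least $g/2$ of them is at most

$$
2^g\,64^{-g/2}=4^{-g}\le N^{-2}.
$$

We can thus fix an outcome in which at most a quarter of the leaves are discarded and every block meets fewer than $g/2$ sets $X_\gamma$. Fewer than $g/2$ of the subtrees lose more than half their leaves. Hence, for every $u\in\mathcal V$, there is a vertex $\gamma$ such that

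$$
X_\gamma\cap B_u=\emptyset\quad\text{and at least }k/2\text{ leaves below }\gamma\text{ are retained.} \tag{13}
$$

*Step 4: the conditions of Lemma 2.* Number the retained leaves $1,\dots,n$ from left to right. Let $U_i$ be the union of the paths $P_\sigma$ along the branch from the root to leaf $i$. These sets are connected in $\mathcal H$ and share the location of the root. Condition 1 holds with $w=\Lambda M$.

Fix $v\in X$, and consider the vertices $\sigma$ on retained branches for which $v\in Q_\sigma$. Choose a deepest one. Since none of them clash, any other is its parent or its sibling. The tree is binary, so $I_v$ is the set of retained leaves below a single tree vertex. This proves condition 2.

It also shows that, if $v\in Q_i$ for a retained leaf $i$, then $I_v\subseteq[i-1,i+1]$. Moreover, $v$ belongs to $Q_j$ for at most two retained leaves $j$.

Given $u$, choose $\gamma$ as in (13). Put $r=k/8$, and choose $z$ so that $[z-r,z+r]$ is a proper subinterval of the indices below $\gamma$. If $\rho_z(v)\le r$, then $v\in Q_\sigma$ for a vertex $\sigma$ whose retained leaves form a nonempty subset of this subinterval. Such a vertex is a strict descendant of $\gamma$. Therefore $v\in X_\gamma$, and $v\notin B_u$.

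On the other hand, $\{v:\rho_z(v)\le r\}$ contains $Q_i$ whenever $|i-z|\le r-1$. Its size is thus at least $(2r-1)M/4\ge kM/32$. Condition 3 holds with the integer $a=kM/64$, which is at most $N/2$.

Since $n\le gk\le2\Lambda k$, Lemma 2 gives

$$
T(\mathcal G)\ge c\,\frac{(kM)^3}{(gk)^2(\Lambda M)^3}\ge\frac{c\,k}{\Lambda^5}.
$$

Substituting (12) completes the proof. ∎

We now combine the two bounds. A $\Delta$-regular graph is *non-bipartite Ramanujan* if all its adjacency eigenvalues, apart from one copy of $\Delta$, have absolute value at most $2\sqrt{\Delta-1}$.

**Proposition 3.** The following statements hold.

(a) Every connected graph with $N\ge2$ nodes and maximum degree $\Delta$ satisfies

$$
T(\mathcal G)\ge c\left(\frac{N}{\Delta^2\Lambda^{11}}\right)^{1/3}.
$$

In particular, $T(\mathcal G)\le R$ requires $\Delta\ge c\sqrt N/(R^{3/2}\Lambda^{11/2})$.

(b) Every non-bipartite Ramanujan graph of degree $\Delta\ge3$ satisfies

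$$
\frac{cN}{\Delta^2\Lambda^{11}}\le T(\mathcal G)\le C\left(1+\frac N{\Delta^2}\right).
$$

(c) For every sufficiently large $N$, some connected graph has $\Delta\le\sqrt N$ and $T(\mathcal G)\le C$.

**Proof.** For (a), multiply the second bound of Proposition 2 by the square of the first.

For the other parts, suppose that the adjacency matrix $\mathbf A$ has row sums $d$, and that its eigenvalues on the complement of the constants have absolute value at most $\mu$, where $0<\mu<d$. Let $Y$ be the set of nodes whose blocks avoid $A$. Then

$$
0=\mathbf 1_Y^\top\mathbf A\mathbf 1_A\ge d|Y||A|/N-\mu\sqrt{|Y||A|},
$$

so $|Y|\le\mu^2N^2/(d^2|A|)$.

Next, take a partition as in (4) with $|A|\le|A'|$. At least $(d-\mu)|A|/2$ edges leave $A$, and they all end in $S$. Hence

$$
\eta\ge\tfrac12(1-\mu/d),\quad\text{and Assumption 1 holds with }b=d,\ \ \beta=\min\{N,d^2/\mu^2\}. \tag{14}
$$

For the graphs in (b), this gives $\eta\ge c$ and $\beta\ge\Delta/4$. Propositions 1 and 2 prove (b).

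For (c), take $d=2\lfloor\sqrt N/2\rfloor$. Cook et al. (2018) prove that a uniformly random $d$-regular graph with $d=O(N^{2/3})$ has $\mu=O(\sqrt d)$ with high probability. For large $N$, such a graph is connected and has $\eta\ge c$ and $\beta b\ge cN$. Proposition 1 applies. ∎

**Remark 1.** The lower bounds concern worst-case measurements and allow repeated events within a round. They make no claim about typical realizations of Gaussian noise. The upper bounds hold for every event order. They give a guarantee in physical time once a timeout forces each node to trigger regularly.

## 5. Examples

We give two explicit networks with the same maximum degree and the same algebraic connectivity. One has $T=O(1)$ and the other has $T=\Theta(\sqrt N)$.

Let $q\ge3$ be a prime power. Index a matrix $\mathbf A$ by the $q^2+q+1$ one-dimensional subspaces of $\mathbb F_q^3$, and set an entry to one when the two subspaces are orthogonal. This symmetric matrix is an incidence matrix of the projective plane. It has row sums and trace $q+1$, and $\mathbf A^2=q\mathbf I+\mathbf 1\mathbf 1^\top$. Its other eigenvalues are therefore $\pm\sqrt q$, and both signs occur.

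**The polarity graph.** This graph has adjacency matrix $\mathbf A$ with the loops removed. Removing loops changes neither the blocks nor the Laplacian, and the derivation of (14) applies to $\mathbf A$ itself. We may take $\beta=q$ and $b=q+1$, and we have $\eta\ge1/4$. Proposition 1 gives $T\le C$.

**The incidence graph.** This bipartite graph joins each point of the plane to the lines through it, so $N=2(q^2+q+1)$. Like the polarity graph, it has maximum degree $q+1$ and algebraic connectivity $q+1-\sqrt q$. The bound on $\eta$ in (14) uses only the second largest eigenvalue, so again $\eta\ge1/4$. Proposition 1 with $\beta=1$ gives $T\le Cq$.

For a matching lower bound, fix a point $p_0$ on a line $\ell_0$. Let $u_1,\dots,u_q$ be the other lines through $p_0$, and let $u_{q+1},\dots,u_{2q}$ be the other points of $\ell_0$. Set $U_i=\{p_0,\ell_0,u_i\}$.

Each $K_i$ consists of the common core $B_{p_0}\cup B_{\ell_0}$ and a private set of $q$ nodes. The first $q$ private sets consist of points, and the last $q$ consist of lines. Conditions 1 and 2 of Lemma 2 hold with $n=2q$ and $w=3q+2$.

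The block of a line contains only one line, and the block of a point contains only one point. Every block therefore avoids at least $(q-1)/2$ consecutive private sets. Take $r=\lfloor(q-3)/4\rfloor$. Core nodes have $\rho_z>r$ for every $z$, so condition 3 holds with $a=(2r+1)q\ge q^2/6$. Lemma 2 gives $T\ge cq$, and hence $T=\Theta(\sqrt N)$.

## 6. Conclusions

We have studied how far the convergence statement for event-triggered averaging of information matrices can be strengthened. A size-independent number of rounds, valid for every event order, is attainable with degree $\sqrt N$. No topology attains it with degree smaller by more than a polylogarithmic factor. On non-bipartite Ramanujan graphs, the worst-case number of rounds is $1+N/\Delta^2$ up to logarithmic factors. The two projective-plane networks show that degree and algebraic connectivity do not determine this number. We have not optimized the logarithmic factors, and we do not claim that the exponent $1/3$ in Proposition 3(a) is sharp.
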